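# Stability of Contractive Receding Horizon Control under a Decrement Condition: A Telescoping Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yan proposed a Model Predictive Control (MPC) algorithm whose terminal sets are shrinking sublevel sets of a one-step value function. Their main theorem asserts recursive feasibility and eventual asymptotic stability when this function is a control Lyapunov function and the decrement of the terminal level is sufficiently small. We give a short proof under a decrement condition implied by the one used in their argument. One candidate input sequence and two telescoping sums yield feasibility, convergence, and Lyapunov stability with respect to the initial state (the state after one step, if the horizon is one). Two counterexamples show that stronger readings of the theorem are false. Without a condition on the decrements, convergence can fail however they are chosen. Also, the loop obtained by fixing the terminal set at the origin need not be Lyapunov stable, although it is stable if its value function is continuous there.

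## 1 Introduction

Optimising over a finite horizon does not by itself stabilise a system $x^+=f(x,u)$. The classical remedy [4] is a terminal cost $V_f$ for which some admissible input makes

$$\ell(x,u):=l(x,u)+V_f(f(x,u))-V_f(x) \tag{1}$$

non-positive, where $l$ is the stage cost. Chen and Yan [1] study the opposite situation, in which the One-Step Value Function (OSVF)

$$m(x):=\min_{u\in\mathbb U}\ell(x,u) \tag{2}$$

is positive definite. They assume that $m$ is a control Lyapunov function (CLF), and use as terminal set a sublevel set of $m$ whose level is lowered at each step by a small decrement $\delta$. Their Theorem 1 states that the resulting loop is recursively feasible and eventually asymptotically stable. The approach goes back to [3] and also appears in the journal article [2].

The proof in [1] constructs two feasible sequences, bounds the value function by a $\mathcal K_\infty$ function, waits for the terminal set to collapse to the origin, and then applies a Lyapunov theorem. This paper shows that a single construction suffices and that the other three steps can be omitted.

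There are two ideas. The first is to follow the old plan as far as the point that determines the new terminal level, and to use the CLF feedback from there. This treats both cases of [1] together. The second is to *charge the cost of that feedback to the fall in the terminal level*. The level can fall only by a finite amount, so the charges are summable from the first step onwards.

The statement needs care, because **Theorem 1 of [1] is false if it is read as asserting that suitable decrements always exist** (Section 5.1). We prove it with "sufficiently small" given the meaning it has in the proof in [1], and in fact under a weaker condition. The phrase "eventually asymptotically stable" is not defined in [1]. We prove convergence and Lyapunov stability with respect to the initial state, or the state after one step if the horizon is one. Stability under a restart with terminal set $\{0\}$ holds under an extra continuity hypothesis (Corollary 1), and can fail without it (Section 5.2).

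Several ingredients are known. Shifting a plan and summing the resulting cost inequality are classical [4, 5], and a version with summable errors appears in [7, Theorem 3(b)]. Controllers that pass a level from one step to the next are studied in [8, 9]. Our charging argument is related to scaling a CLF until it can serve as a terminal cost, as in [10], although here the scaling occurs only in the analysis. No result from these works is used in the proofs. All comparisons are with the text of [1], as the full texts of [2, 3] were not available to us.

Section 2 fixes the setting and Section 3 contains the theorem and its proof. Section 4 gives a decrement rule for the case of quadratic bounds. Examples follow in Section 5, and Section 6 concludes.

*Notation.* $|x|$ is the Euclidean norm. A $\mathcal K_\infty$ function is continuous, strictly increasing, unbounded and zero at zero. The index $k+i|k$ marks a prediction made at time $k$, and a star marks an optimal one.

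## 2 Augmented stage cost and the MPC problem

Consider the system $x_{k+1}=f(x_k,u_k)$ under the assumptions of [1].

**(A1)** The sets $\mathbb X$ and $\mathbb U$ are closed subsets of Euclidean spaces, each with the origin in its interior. The map $f:\mathbb X\times\mathbb U\to\mathbb X$ is continuous and $f(0,0)=0$.

**(A2)** The real-valued costs $l$ and $V_f$ are continuous, with $l(0,0)=0$ and $V_f(0)=0$.

For a horizon $N\ge1$ and a prediction starting at $x_{k|k}=x_k$, put

$$\mathcal J(x_k,\mathbf u_k):=\sum_{i=0}^{N-1}\ell(x_{k+i|k},u_{k+i|k}).$$

By (1), this is the usual cost with stage cost $l$ and terminal cost $V_f$, minus $V_f(x_k)$. The two costs therefore have the same minimisers. As in [1], all minima are taken to be attained. Any minimiser may be used.

## 3 MPC algorithm and stability

### 3.1 Algorithm and main result

Let $\Omega(\alpha):=\{x\in\mathbb X: m(x)\le\alpha\}$. The CLF assumption of [1] is the following.

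**(A3)** There are $\alpha_0>0$ and $\beta_1,\beta_2,\beta_3\in\mathcal K_\infty$ such that each $x\in\Omega(\alpha_0)$ has an input $\kappa(x)\in\mathbb U$ with

$$\beta_1(|x|)\le m(x)\le\beta_2(|x|),\qquad m\big(f(x,\kappa(x))\big)\le m(x)-\beta_3(|x|).$$

We may and do take $\kappa(0)=0$. Since $m>\alpha_0$ outside $\Omega(\alpha_0)$, we have on all of $\mathbb X\times\mathbb U$

$$0\le m(x)\le\ell(x,u), \tag{3}$$

and, for every $\varepsilon>0$,

$$m(x)<\min\{\alpha_0,\beta_1(\varepsilon)\}\ \Longrightarrow\ |x|<\varepsilon. \tag{4}$$

The feedback $\kappa$ does not increase $m$, so it keeps $\Omega(\alpha_0)$ invariant. For $z\in\Omega(\alpha_0)$, let $e(z)$ be the cost $\mathcal J$ of $N$ steps of $\kappa$ from $z$. Then $0\le e(z)<\infty$ and $e(0)=0$.

**Algorithm** (Chen and Yan [1], with the decrement allowed to vary).

*Offline.*

**Step 1.** Choose $l$, $V_f$ and $\alpha_0$, and set $k=0$.

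*Online.*

**Step 2.** Solve

$$V_k=V(x_k,\alpha_k):=\min\big\{\mathcal J(x_k,\mathbf u_k):\ \mathbf u_k\in\mathbb U^N,\ x_{k+N|k}\in\Omega(\alpha_k)\big\} \tag{5}$$

and apply $u_k=u^*_{k|k}$. The state constraints hold by (A1).

**Step 3.** Let $z_k$ be whichever of $x^*_{k+1|k}=x_{k+1}$ and $x^*_{k+N|k}$ has the smaller value of $m$, with ties broken arbitrarily. Choose $\delta_k\in[0,m(z_k)]$ and set

$$\alpha_{k+1}=m(z_k)-\delta_k.$$

**Step 4.** Increase $k$ by one and return to Step 2.

The update in [1] is $\delta_k=\min\{\delta,m(z_k)\}$ for a constant $\delta>0$. Both cases of the feasibility proof there require $\delta$ to be small in the sense that

$$\delta\le\beta_3(|z_k|)\quad\text{whenever } z_k\ne0. \tag{6}$$

**Theorem 1.** *Suppose that*

- *Assumptions (A1)–(A3) hold;*
- *problem (5) is feasible at $k=0$;*
- *for some constant $c>0$, every decrement satisfies*

$$c\,\min\{1,e(z_k)\}\le\delta_k\le\beta_3(|z_k|). \tag{7}$$

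*Put $k_0=0$ if $N\ge2$ and $k_0=1$ if $N=1$. Then:*

1. *problem (5) is feasible at every time;*
2. *$x_k\to0$;*
3. *for every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, $c$ and the problem data, such that $|x_{k_0}|<\eta$ implies $|x_k|<\varepsilon$ for all $k\ge k_0$.*

**Remark 1.** The update of [1] under (6) satisfies (7) with $c=\delta$. If $z_k=0$, all three members of (7) vanish. Otherwise $\delta\le\beta_3(|z_k|)\le m(z_k)$, so $\delta_k=\delta$. Thus $e$ places no additional restriction on the setting of [1].

**Remark 2.** Besides (2), the paper [1] writes a version of $m$ in which the minimisation is restricted to a control invariant set $\Omega\supseteq\Omega(\alpha_0)$. Its proof nevertheless uses (3) at arbitrary feasible states. Our proof uses no properties of $m$ other than (3) and (A3), so $\Omega$ is not needed.

### 3.2 Recursive feasibility

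*Proof of Theorem 1, part 1.* Suppose that (5) is feasible at time $k$ and that $\alpha_k\le\alpha_0$. The choice of $z_k$ and the terminal constraint give

$$m(z_k)\le m(x^*_{k+N|k})\le\alpha_k. \tag{8}$$

Hence $z_k\in\Omega(\alpha_0)$ and $\alpha_{k+1}\le\alpha_0$. Write $z_k=x^*_{k+s|k}$ with $s\in\{1,N\}$, and consider this candidate at time $k+1$:

> From $x_{k+1}$, follow the old optimal plan for $s-1$ steps, arriving at $z_k$. Then apply $\kappa$ for the remaining $N-s+1\ge1$ steps.

The first step of $\kappa$ brings $m$ to at most $m(z_k)-\beta_3(|z_k|)\le\alpha_{k+1}$, by (7). Later steps do not increase $m$. The candidate is therefore feasible, and part 1 follows by induction. ∎

### 3.3 Asymptotic stability

*Proof of Theorem 1, parts 2 and 3.* By (3), the inherited part of the candidate costs at most $V_k-m(x_k)$, and the part using $\kappa$ costs at most $e(z_k)$. Also, (8) at time $k+1$ gives $\delta_k\le m(z_k)-m(z_{k+1})$. With (7), we obtain

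$$m(x_k)\le V_k-V_{k+1}+e(z_k),\qquad c\,\min\{1,e(z_k)\}\le m(z_k)-m(z_{k+1}). \tag{9}$$

Since $V$ and $m$ are non-negative, summing from any time $j$ yields

$$\sum_{k\ge j}m(x_k)\le V_j+\sum_{k\ge j}e(z_k),\qquad \sum_{k\ge j}\min\{1,e(z_k)\}\le\frac{m(z_j)}{c}. \tag{10}$$

By the second inequality, $e(z_k)\ge1$ for only finitely many $k$, and so $\sum_k e(z_k)<\infty$. The first then gives $m(x_k)\to0$, and (4) proves part 2.

For part 3, let $N\ge2$. Then $m(z_0)\le m(x_1)\le V_0$, because the second term of the optimal cost is at least $m(x_1)$. If $V_0<c$, the last sum in (10) with $j=0$ is less than $1$. Every $e(z_k)$ is then less than $1$, and (10) gives

$$m(x_k)\le(1+1/c)\,V_0\qquad\text{for all }k\ge0.$$

As $x_0\to0$, the states and the cost produced by the zero input sequence tend to zero by continuity. This sequence is feasible for small $x_0$, since $m(x)\le\ell(x,0)\to0$ as $x\to0$ and $\alpha_0>0$. Hence $V_0\to0$ as $x_0\to0$, and (4) gives the claim.

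If $N=1$, then $z_k=x_{k+1}$. The second inequality in (9) gives $m(x_k)\le m(x_1)\le\beta_2(|x_1|)$ for $k\ge1$, and (4) again applies. ∎

With the update of [1], the level is zero after at most $\lceil\alpha_0/\delta\rceil$ steps. The same sums describe what happens from then on.

**Corollary 1.** *Let (A1)–(A3) hold, and suppose that (5) is feasible at a time $j$ with $\alpha_j=0$. Whatever the earlier decrements were, the problem remains feasible, $x_k\to0$, and*

$$\sum_{k\ge j}m(x_k)\le V(x_j,0).$$

*If in addition $V(x,0)\to0$ as $x\to0$ through feasible states, the loop with terminal set $\{0\}$ is asymptotically stable on its feasible set.*

*Proof.* At level zero, $z_k=0$ and $\delta_k=e(z_k)=0$. Thus (7) holds from time $j$, and the arguments leading to (10) apply from that time. Convergence and stability follow from (10) and (4). ∎

The additional hypothesis always holds for linear systems. On the subspace of states that can be steered to zero in $N$ steps, choose a steering sequence that is linear in $x$. It is admissible for small $x$, and its cost tends to zero.

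**Remark 3.** The proof of Theorem 1 does not need $V_k$ to decrease or $\alpha_k$ to reach zero. It uses an upper bound on $V$ only at the initial level $\alpha_0>0$, where the zero input supplies one. The proof in [1] instead needs such a bound at level zero, where it can fail (Section 5.2).

**Remark 4.** The delay $k_0=1$ for $N=1$ cannot be removed. For $x^+=u$, $l=x^2$ and $V_f=0$, every feasible input is optimal, so $x_0=0$ may be sent to any point of $\Omega(\alpha_0)$.

## 4 Decrement calculation

Requirement (6) is restrictive, since it forces $m(z_k)$ to jump from at least $\delta$ to exactly zero. Under quadratic bounds, the weaker condition (7) can be enforced in advance.

**Lemma 1.** *Let (A1)–(A3) hold with $\beta_i(r)=b_ir^2$, and suppose that $\ell(x,\kappa(x))\le b_4|x|^2$ on $\Omega(\alpha_0)$ for some $b_4>0$. For every $\delta>0$, the rule*

$$\delta_k=\min\{\delta,\beta_3(|z_k|)\} \tag{11}$$

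*satisfies (7) from every feasible initial state, with $c=\min\{\delta,\ b_1b_3/(Nb_2b_4)\}$.*

*Proof.* Every state $x$ on the $\kappa$-trajectory from $z\in\Omega(\alpha_0)$ satisfies $b_1|x|^2\le m(x)\le m(z)\le b_2|z|^2$. Hence $e(z)\le Nb_4b_2|z|^2/b_1$, so that $c\,e(z)\le\beta_3(|z|)$. Since also $c\le\delta$, the lower bound in (7) holds. The upper bound is immediate. ∎

Rule (11) agrees with the update of [1] whenever (6) holds. The lemma applies to a linear system with quadratic costs whenever, on $\Omega(\alpha_0)$, the OSVF is a positive definite quadratic form that decreases strictly under an admissible linear feedback. This is the situation sought by the design procedure in [1, Section 4].

In the first order example of [1], $x^+=ax+bu$ is unconstrained, $b\ne0$, the costs are quadratic, and $m(x)=\mu x^2$ with $\mu>0$. We may take $\kappa(x)=-ax/b$ and $\beta_3(r)=\mu r^2$. Then (11) is exactly the update of [1], and Theorem 1 applies for every $\delta>0$.

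## 5 Illustrative examples

In both examples $N=2$, $V_f=0$, the states and inputs are unconstrained, and $m(x)=|x|^2$. The costs are coercive in the inputs, so the minimum in (5) is attained whenever the problem is feasible.

### 5.1 A system for which no choice of decrements works

Let $x=(y,w)$ and $u=(a,b)$, with

$$y^+=\frac{2y}{1+a^2+b^2},\qquad w^+=a,\qquad l=y^2+w^2+a^2+3b^2.$$

The input $(0,\sqrt3)$ gives $x^+=(y/2,0)$. Thus (A1)–(A3) hold for every $\alpha_0>0$, with $\beta_3(r)=3r^2/4$. Problem (5) is feasible from every state at every positive level.

In any feasible plan, replace the first input $(a,b)$ by $(\sqrt{a^2+b^2},0)$. The next value of $y$ and the terminal state are unchanged. The remaining contribution of this input to the cost, including the next $w^2$, falls from $2a^2+3b^2$ to $2a^2+2b^2$. Every optimal plan therefore starts with $b=0$, and the closed loop satisfies

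$$y_{k+1}=\frac{2y_k}{1+w_{k+1}^2}.$$

Let $y_0\ne0$, so that $y_k$ never vanishes. If $|x_k|\le1/2$ for all large $k$, then $|y_{k+1}|\ge\frac85|y_k|$ for all large $k$, which is a contradiction.

So, *whatever the decrements*, the algorithm either becomes infeasible or has $|x_k|>1/2$ infinitely often. With the update of [1] it becomes infeasible for every $\delta>0$, because the level reaches zero and $y$ cannot. Assumptions (A1)–(A3) and initial feasibility alone therefore do not imply the conclusion of [1, Theorem 1].

### 5.2 Instability at level zero

Consider the scalar system

$$x^+=(1-x)(x^2+u^2),\qquad l=x^2+u^2,\qquad \alpha_0=1/4.$$

For $|x|\le1/2$, the input $u=0$ gives $|x^+|\le3|x|/4$. Thus (A1)–(A3) hold.

The successor state is zero only if $x=1$ or $(x,u)=(0,0)$. From $0<|x|\le1/2$, a two-step plan ending at zero must therefore pass through $1$. Such a plan exists, because $1/(1-x)>x^2$.

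Consequently $V(x,0)\ge1$ for all these states, and the loop with terminal set $\{0\}$ sends each of them to $1$. That loop is not Lyapunov stable. The $\mathcal K_\infty$ bound in [1, Lemma 1] thus fails at level zero, and the additional hypothesis in Corollary 1 cannot simply be deleted.

## 6 Conclusion

Under the assumptions of Chen and Yan and the decrement condition (7), one candidate sequence and two telescoping sums prove recursive feasibility, convergence and Lyapunov stability, the last with a one-step delay when $N=1$. Condition (7) includes the smallness requirement used in their proof, and under quadratic bounds it is met by the explicit rule (11). The examples show that the theorem fails without a condition on the decrements, and that Lyapunov stability of the loop at level zero needs a further hypothesis.

## References

[1] W.-H. Chen and Y. Yan. Stability of finite receding horizon control: a complementary approach. arXiv:2301.12024, 2023.

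[2] W.-H. Chen and Y. Yan. New stability theory of model predictive control: modified stage cost approach. *International Journal of Systems Science*.

[3] W.-H. Chen. Stability of finite horizon optimisation based control without terminal weight. arXiv:2011.14193, 2020.

[4] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica*, 36(6):789–814, 2000.

[5] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Transactions on Automatic Control*, 44(3):648–654, 1999.

[6] J. B. Rawlings, D. Q. Mayne and M. M. Diehl. *Model Predictive Control: Theory, Computation, and Design*, 2nd edition. Nob Hill Publishing, 2017. The additional hypothesis in Corollary 1 is a form of the weak controllability assumption in Chapter 2.

[7] A. Bahari Kordabad, R. Majumdar, S. Soudjani and A. Taheri. Rethinking terminal conditions in model predictive control with Lean verification. arXiv:2612.39465, 2026.

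[8] L. Fagiano and A. R. Teel. On generalized terminal state constraints for model predictive control. arXiv:1207.0788, 2012.

[9] M. Alamir. A new contraction-based NMPC formulation without stability-related terminal constraints. arXiv:1602.00547, 2016.

[10] S. Grammatico and G. Pannocchia. Linear model predictive control based on polyhedral control Lyapunov functions: theory and applications. arXiv:1208.2429, 2012.
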